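# Limiting the Influence of Sensors That Turn Malicious in Community Sensing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A center that fuses reports from private sensors must bound the damage of malicious sensors while discarding little from honest ones. The influence limiter of Radanovic and Faltings bounds the expected direct damage summed from the first period. It still lets a sensor that turns malicious at time $\nu$ cause damage linear in $\nu$, and its realized damage can be unbounded. We give a reputation system with the same query complexity that enforces any prescribed bounds $b_\nu\ge2$ on the expected direct damage after each time $\nu\ge 1$. It keeps the original guarantee and can add an exponential tail bound on realized damage. For honest sensors with i.i.d. scores that have positive mean and can be negative, we determine the price of these bounds. Under the bounds in expectation, finite information loss is possible if and only if $\sum_\nu e^{-\lambda b_\nu}<\infty$, where $\lambda$ is the Lundberg exponent of the scores. A tail bound with exponent below $\lambda$ leaves this criterion unchanged.

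**Keywords:** Reputation Systems; Community Sensing; Online Learning

## 1. INTRODUCTION

In community sensing, a center builds a map of a phenomenon such as air pollution from devices that it does not own. From time to time a trusted measurement arrives, and the center learns how much each report helped or hurt. A reputation system uses these scores to decide which reports to accept next.

Radanovic and Faltings [15] designed such a system, the Community Sensing Influence Limiter (CSIL). Their Limited Damage theorem says that the expected impact of any sensor, summed from the first period, exceeds $-\epsilon$, where the center chooses $\epsilon$. A companion theorem bounds the information lost from a sensor whose scores have variance smaller than their mean.

Two threats remain. First, earlier contributions offset later harm. A factory that reports accurately for a year can distort the map for months, and the system's guarantee is still met. Second, the guarantee averages over the center's coin flips, and the damage actually suffered can be unbounded with probability one.

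We address both threats with the *Capped Deposit Limiter* (CDL). As in [15], damage means direct (myopic) damage. Our results are as follows.

- **Damage.** Under every strategy, the expected damage of a sensor is below $\epsilon$ from the start, and below a chosen cap $b_\nu\ge2$ from any later time $\nu$. With risk parameter $\theta>0$, the realized damage of a coalition ever exceeds the sum of these bounds by $x$ with probability at most $e^{-\theta x}$ (Theorem 2).
- **Optimality.** Let honest scores be i.i.d. with Lundberg exponent $\lambda\in(0,\infty)$. If $\theta<\lambda$, CDL loses $O(1+\sum_{t\le T}e^{-\lambda b_t})$ over $T$ periods for fixed $\epsilon$. No score-based system with the same damage guarantee has a smaller order of growth. If $\theta>\lambda$, all such systems have linear loss (Theorem 5).
- **The cost of betrayal.** Without knowing the score law, CDL holds the expected damage of a betrayal at time $\nu$ by such a sensor to $(1+o(1))\lambda^{-1}\ln\nu$. No score-based system with finite information loss has a smaller constant (Corollary 2).

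The lower bound on damage comes from one inequality, valid for all score-based systems, which ties the damages at all possible betrayal times to the information loss (Theorem 4).

## 2. PRELIMINARIES

### 2.1 Sensors and Scores

We use the model of [15]. In each period $t$, each of $n$ sensors reports once. When sensor $s$ reports, a black-box model turns the current map $P^{old}$ into a candidate $P^{new}$. The center publishes the candidate ($a_{s,t}=1$) or discards it ($a_{s,t}=0$). The period ends with a trusted measurement $X_{trust}$. Every report, accepted or not, then receives the score

$$G_{s,t}=S(P^{new},X_{trust})-S(P^{old},X_{trust})\in[-1,1],$$

where $S$ is a normalized scoring function. We drop $s$ when discussing one sensor.

By a *system* we mean a score-based one: a rule that chooses the acceptance probability $\pi_t$ from past scores and decisions. The coin $a_t$ is fresh. Given everything generated before it is tossed, and given $G_t$, it is Bernoulli with parameter $\pi_t$. Here we regard the trusted measurement as fixed at the start of the period. A *strategy* is any randomized rule that generates scores from the past. The Limited Damage theorem of [15] has this same generality.

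### 2.2 Impact and Information Loss

For $0\le\nu<T$, the *realized impact*, *expected impact* and *information loss* are

$$\Delta(\nu,T)=\sum_{t=\nu+1}^T a_tG_t,\qquad \bar\Delta(\nu,T)=\sum_{t=\nu+1}^T\pi_tG_t,\qquad L(\nu,T)=\mathbb E\sum_{t=\nu+1}^T(1-\pi_t)G_t .$$

Damage is the negative of impact, and $\mathbb E\Delta=\mathbb E\bar\Delta$.

Fix $\theta\ge0$. Let $u(g)=u_\theta(g)=(1-e^{-\theta g})/\theta$, with $u_0(g)=g$, and let $\bar\eta=-1/u(-1)\in(0,1]$. The function $u$ is increasing and concave, and $-1/\bar\eta\le u(g)\le g$ on $[-1,1]$. Throughout, $b_0=\epsilon\in(0,1/2]$ and $b_t\ge2$ for $t\ge1$.

For deterministic caps $b$, a system is **$(\theta,b)$-safe** if every strategy satisfies

$$\mathbb E\,u(\Delta(\nu,T))\ge u(-b_\nu)\qquad\text{for all }0\le\nu<T.$$

By Jensen's inequality, this implies $\mathbb E\Delta(\nu,T)\ge-b_\nu$. The guarantee of [15] corresponds to $\theta=0$ and the single starting time $\nu=0$.

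### 2.3 Honest Sensors

Call a law $F$ on $[-1,1]$ *useful* if its mean $\mu$ is positive and $F(G<0)>0$. Then $\phi(l)=\mathbb E_Fe^{-lG}$ is strictly convex, has $\phi'(0)<0$, and tends to infinity. So $\phi(\lambda)=1$ has a unique root $\lambda>0$, the *Lundberg exponent* of $F$. An *$F$-sensor* draws each score from $F$, independently of the past. For $\theta<\lambda$ we have $\mathbb E_Fu(G)>0$, and hence

$$I=\max_{0\le\eta\le\bar\eta}\mathbb E_F\ln(1+\eta u(G))>0.$$

For a given system, the *betrayal damage* $D_\nu$ is the supremum of $-\mathbb E\Delta(\nu,T)$ over all $T$ and all strategies that act as an $F$-sensor up to time $\nu$.

## 3. RELATED WORK

Influence limits are due to Resnick and Sami [16], who also showed that resisting manipulation must cost information [17].

Accepting or discarding a report is a two-expert problem, and the CSIL update is an instance of $(\mathcal A,\mathcal B)$-Prod [19]. The trade-off between loss and worst-case regret is studied in [7, 12, 24]. Those bounds concern the learner's expected payoff. Guarantees on all intervals appear in [5, 14]. In [5], for example, interval loss $O(\sqrt{\tau\ln T})$ comes with regret $O(\sqrt{\tau\ln T})$ per $\tau$ periods. At logarithmic interval loss, this regret bound is linear in $T$. We keep the adversarial damage model but, like [15], ask for finite loss on stochastic honest sensors.

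Our lower bound is related to logarithmic bounds on change-detection delay under false-alarm constraints [10, 18, 21]. Those concern a single alarm, whereas a reputation system may reduce and restore trust gradually and repeatedly. Our series appears in Hansen [8], as a sufficient condition for a random walk reflected at a moving barrier to have a finite maximum. We show that it is necessary for every acceptance rule, and sufficient for a rule that is safe against all strategies. We know of no earlier result of this form.

We borrow several tools. Mixing over betting fractions is Cover's universal portfolio [4]. Releasing a stake in installments follows e-detectors [20]. Localizing the mixture is done as in Orabona [13]. Condition (3) below is the central condition of [6]. The term $\ln(1/\epsilon)/I$ in Theorem 5 is the optimal expected time of a betting test [1, 13, 23], and its derivation uses the duality of Honda and Takemura [9]. We claim only its transfer to this setting. The constant $1/\lambda$ is familiar from ruin theory [2] and as the Aumann–Serrano index of riskiness [3].

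### 3.1 The Community Sensing Influence Limiter

CSIL starts from reputation $\rho_0$, accepts with probability $\rho/(1+\rho)$, and updates $\rho\leftarrow\rho(1+G/2)$. It guarantees $\bar\Delta(0,T)>-2\rho_0$ [15, Theorem 2]. The following shows that it has neither of the properties we seek.

**Proposition 1.** *Under CSIL:*

*(a) for each $\nu$, some score sequence and some $T$ give $-\bar\Delta(\nu,T)\ge\frac12(\nu\log_2\frac32+\log_2\rho_0)$;*

*(b) some fixed score sequence gives $\inf_T\Delta(0,T)=-\infty$ almost surely.*

*Proof.* (a) Play $+1$ for $\nu$ periods and $-1$ afterwards. The reputation reaches $\rho_0(3/2)^\nu$ and then halves in each period. While it is at least 1, we have $\pi_t\ge1/2$.

(b) Fix a finite prefix and an integer $k$. Append scores $-1$, which cannot increase $\Delta$, until the reputation has a small value $\delta$. Then append blocks of $\lceil1/\delta\rceil$ pairs $(1,-2/3)$. Each pair restores the reputation, so the realized impacts of the blocks are i.i.d. As $\delta\to0$, their law converges to that of $N-\frac23N'$, for independent Poisson variables with means $1$ and $3/2$. A random walk with this mean-zero step is almost surely unbounded below. We can therefore choose the number of blocks, and then $\delta$, so that $\Delta(0,\cdot)$ falls below $-k$ with probability at least $1-2^{-k}$. Repeat for $k=1,2,\ldots$ and apply the Borel–Cantelli lemma. □

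## 4. CAPPED DEPOSIT LIMITER

Each sensor holds a deposit $W_t$, which is never allowed to exceed $b_t$. The cap $b_t$ may depend on the sensor's scores $G_1,\ldots,G_t$. In each period the deposit is credited with the certainty equivalent of the center's lottery,

$$c(\pi,g)=u^{-1}(\pi u(g)).$$

Since $u$ is concave, $u(0)=0$ and $u(g)\le g$, we have

$$\pi u(g)\le c(\pi,g)\le\pi g,\qquad c(1,g)=g,\qquad e^{-\theta c(\pi,g)}=1-\pi+\pi e^{-\theta g}.\tag{1}$$

A sensor whose deposit falls below $3/2$ enters a *trial*, in which part of the deposit is bet on its scores until that part has grown to 1. Outside trials, all reports are accepted. Let $\langle f\rangle$ denote the average of $f(y)$ over $y\in[0,\bar\eta]$.

```
Data: ε, θ, caps b_1, b_2, ...
W ← ε; no trial is open
for t = 1, 2, ... do
    if no trial is open and W < 3/2 then
        open a trial: stake x ← min{W, 1/2}; k ← 0; f ← 0
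    if a trial is open then
        k ← k + 1;  f(y) ← f(y) + x/(k(k+1));  π_t ← <y f(y)>
    else π_t ← 1
    receive the report; compute P_new; publish it with probability π_t
    receive the trusted measurement; compute G_t
    W ← min{b_t, W + c(π_t, G_t)}
    if a trial is open then
        f(y) ← f(y)(1 + y u(G_t))
        if <f> + x/(k+1) ≥ 1 then close the trial
```

**Algorithm 1:** CDL, run separately for each sensor.

### 4.1 Theoretical Analysis

**Lemma 1.** *For every score sequence, $0<\pi_t\le1$ and $0<W_t\le b_t$. If a trial opened with deposit $w$ closes, it closes with deposit at least $w+1/2$. The first trial has stake $\epsilon$, and all others have stake $1/2$.*

*Proof.* Consider a trial opened with deposit $w\in(0,3/2)$ and stake $x$, so that $0\le w-x<1$. Let $f_k$ be the function after $k$ of its periods, and put $Z_k=\langle f_k\rangle+x/(k+1)$. Since $1+yu(g)\ge0$, we have $f_k\ge0$ and $Z_k>0$. If the $k$-th period of the trial has acceptance probability $\pi$ and score $g$, then

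$$Z_0=x,\qquad Z_k=Z_{k-1}+\pi u(g),\qquad 0<\pi\le Z_{k-1}<1,\qquad Z_k<2.\tag{2}$$

At the start of that period, $w-x+Z_{k-1}<2$. By (1) and induction, the deposit at its end is therefore at least $\min\{2,w-x+Z_k\}>0$. At closing, this is at least $w-x+1\ge\max\{1,w+1/2\}$.

A period outside a trial starts with $W\ge3/2$ and ends with $W\ge1/2$. Hence every trial after the first opens with $w\ge1/2$. □

CDL retains the computational and incentive properties proved for CSIL.

**Theorem 1.** *(Query Complexity and Informed Reporting) CDL makes $O(n)$ model queries per period. A report that maximizes a sensor's expected score in a period also maximizes its expected impact in that period.*

*Proof.* Each report requires one query. The probability $\pi_t$ is positive and is fixed before the report arrives. □

The function $f_k$ is a polynomial of degree at most $k$, so the $k$-th period of a trial takes $O(k)$ arithmetic operations. We now prove the stronger damage guarantee.

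**Theorem 2.** *(Limited Damage at All Times) Under CDL, for arbitrary and possibly colluding strategies:*

*(a) On every run, $\bar\Delta_s(\nu,T)>-b_{s,\nu}$ for all sensors $s$ and all $0\le\nu<T$.*

*(b) If $\theta>0$, then for every set $\mathcal C$ of sensors, every finite stopping time $\nu$ and every $x>0$,*

$$\Pr\Big[\exists\,T>\nu:\ \sum_{s\in\mathcal C}\Delta_s(\nu,T)\le-\sum_{s\in\mathcal C}b_{s,\nu}-x\Big]\le e^{-\theta x}.$$

*(c) With deterministic caps, CDL is $(\theta,b)$-safe.*

*Proof.* Capping only lowers the deposit, so Lemma 1 gives

$$\sum_{t=\nu+1}^Tc(\pi_{s,t},G_{s,t})\ge W_{s,T}-W_{s,\nu}>-b_{s,\nu}.$$

Together with (1), this proves (a), and (c) for $\theta=0$. For $\theta>0$, let

$$M_j=\prod_{t=\nu+1}^{\nu+j}\prod_{s\in\mathcal C}\exp\big(-\theta a_{s,t}G_{s,t}+\theta c(\pi_{s,t},G_{s,t})\big).$$

Take the factors in the order in which the coins are tossed. By (1), each has conditional mean 1, so $M_j$ is a nonnegative martingale with $M_0=1$. The first display shows that

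$$M_j\ge\exp\Big(-\theta\sum_{s\in\mathcal C}\big[\Delta_s(\nu,\nu+j)+b_{s,\nu}\big]\Big).$$

Ville's inequality, $\Pr[\sup_jM_j\ge e^{\theta x}]\le e^{-\theta x}$, gives (b). Taking expectations for a single sensor gives (c). □

The deviation $x$ is paid once for the whole coalition. When $\mathcal C$ contains all sensors, the realized impacts in each period telescope. Part (b) then compares the score of the published map directly with that of the prior map.

To bound the information loss, we first show that good scores make some bet profitable.

**Lemma 2.** *For $\lambda>\theta$ there are $\eta\in(0,\bar\eta]$ and $\alpha>0$, depending only on $\theta$ and $\lambda$, such that every random variable $G\in[-1,1]$ with $\mathbb Ee^{-\lambda G}\le1$ satisfies $\mathbb E\ln(1+\eta u(G))\ge\alpha\,\mathbb EG\ge0$.*

*Proof.* Put $r_l(g)=g-u_l(g)\ge0$. The hypothesis says that $\mathbb Er_\lambda(G)\le\mathbb EG$. For $g\ne0$, $r_l(g)$ is strictly increasing in $l$. The ratios $r_\theta/r_\lambda$ and $u^2/r_\lambda$ extend continuously to $g=0$, with values $\theta/\lambda$ and $2/\lambda$. By compactness, there are $\delta,K>0$ with $r_\theta\le(1-\delta)r_\lambda$ and $u^2\le Kr_\lambda$ on $[-1,1]$. Hence $\mathbb Eu(G)\ge\delta\,\mathbb EG$ and $\mathbb Eu(G)^2\le K\,\mathbb EG$.

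Take $\eta=\min\{\bar\eta/2,\delta/(2K)\}$ and $\alpha=\eta\delta/2$, and use $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. □

Write $\mathbb E_t$ for expectation given $G_1,\ldots,G_{t-1}$. The next theorem needs no independence, and assumes nothing about the first $\nu$ scores.

**Theorem 3.** *(Bounded Information Loss) Fix $\nu\ge0$ and $\lambda>\theta$, and suppose that*

$$\mathbb E_te^{-\lambda G_t}\le1\qquad\text{for all }t>\nu.\tag{3}$$

*Let $\eta\in(0,\bar\eta]$ and $\alpha>0$ satisfy $\mathbb E_t\ln(1+\eta u(G_t))\ge\alpha\,\mathbb E_tG_t$ for all $t>\nu$; Lemma 2 supplies one such pair. Put $\kappa=e^{-3\lambda/2}-e^{-2\lambda}$. Then for all $\gamma\in(0,1]$ and $T>\nu$, CDL satisfies*

$$L(\nu,T)\le\frac{1}{\alpha(1-\gamma/2)}\ln\frac{2(\nu+1)(\nu+2)}{\gamma\eta\epsilon}+\frac{2\ln(8/\eta)}{\alpha\kappa}\Big(1+\sum_{t=\nu+1}^T\mathbb Ee^{-\lambda b_t}\Big).$$

*Proof.* We first bound the cost of a trial. Let $\mu_t=\mathbb E_tG_t$, which is nonnegative for $t>\nu$. Let $\ell_\gamma(g)$ be the average of $\ln(1+yu(g))$ over $y\in[(1-\gamma)\eta,\eta]$. This is a bounded function of $g$, because the logarithm is integrable at zero. Concavity gives $\ln(1+yu(g))\ge(y/\eta)\ln(1+\eta u(g))$, so

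$$\mathbb E_t\ell_\gamma(G_t)\ge\alpha(1-\gamma/2)\mu_t\qquad(t>\nu).\tag{4}$$

Take a trial with stake $x$ whose first $k$ scores are $g_1,\ldots,g_k$, and let $0\le j<k$. In $f_k$, keep only the installment added in period $j+1$ of the trial. Restrict the average to the interval above, which has mass $\gamma\eta/\bar\eta\ge\gamma\eta$. By (2) and Jensen's inequality,

$$2>\langle f_k\rangle\ge\frac{x\gamma\eta}{(j+1)(j+2)}\exp\sum_{i=j+1}^k\ell_\gamma(g_i).\tag{5}$$

Let $A$ consist of the periods in $(\nu,T]$ that belong to the trial containing period $\nu+1$, if there is one. Let $A'$ consist of the other trial periods in $(\nu,T]$, and let $N$ be the number of trials opened in $(\nu,T]$. For $A$, apply (5) with $j\le\nu$ and $x\ge\epsilon$. For each trial in $A'$, apply it with $j=0$, $x=1/2$ and $\gamma=1$. This gives

$$\sum_{t\in A}\ell_\gamma(G_t)\le\ln\frac{2(\nu+1)(\nu+2)}{\gamma\eta\epsilon},\qquad\sum_{t\in A'}\ell_1(G_t)\le N\ln\frac8\eta .$$

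Both $\pi_t$ and the membership of $t$ in $A$ or $A'$ are determined by $G_1,\ldots,G_{t-1}$, and $\pi_t=1$ outside trials. By (4),

$$L(\nu,T)\le\mathbb E\sum_{t\in A\cup A'}\mu_t\le\frac{1}{\alpha(1-\gamma/2)}\ln\frac{2(\nu+1)(\nu+2)}{\gamma\eta\epsilon}+\frac{2\ln(8/\eta)}{\alpha}\,\mathbb EN.$$

It remains to count the trials. If no trial is open at the end of period $t$, put $U_t=e^{-\lambda W_t}$. Otherwise put $U_t=e^{-\lambda(w+1/2)}$, where $w$ is the deposit with which the open trial began. Then $0\le U_t\le1$, and Lemma 1 gives three cases.

- If period $t$ opens a trial, then $U_{t-1}=e^{-\lambda w}$ with $w<3/2$, and $U_t\le e^{-\lambda(w+1/2)}\le U_{t-1}-\kappa$.
- In any other trial period, $U_t\le U_{t-1}$.
- Outside trials, $W_t=\min\{b_t,W_{t-1}+G_t\}$. So $U_t\le U_{t-1}e^{-\lambda G_t}+e^{-\lambda b_t}$, and (3) gives $\mathbb E_tU_t\le U_{t-1}+\mathbb E_te^{-\lambda b_t}$.

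Summing over $t$ yields $\kappa\,\mathbb EN\le1+\sum_{t=\nu+1}^T\mathbb Ee^{-\lambda b_t}$. □

When the series converges, a faulty sensor repaired at time $\nu$ thus loses only $O(\ln((\nu+2)/\epsilon))$ afterwards. One choice of parameters covers all the honest sensors of [15, Theorem 3].

**Corollary 1.** *Run CDL with $\theta=1$ and $b_t=2+\ln t$.*

*(a) Every sensor has $\bar\Delta(0,T)>-\epsilon$, and $\bar\Delta(\nu,T)>-2-\ln\nu$ for $\nu\ge1$.*

*(b) For any fixed set of $m$ sensors, with probability at least $1-\delta$, their total realized damage from the start stays below $m\epsilon+\ln(1/\delta)$ forever.*

*(c) A sensor with independent scores and $\mathrm{Var}(G_t)\le\mathbb EG_t$ for all $t$ has $L(0,T)\le C\ln(1/\epsilon)$, where $C$ is an absolute constant.*

*Proof.* Parts (a) and (b) follow from Theorem 2. For (c), it suffices by Theorem 3 to verify (3) with $\lambda=1.1$.

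Let $G$ have mean $\mu$ and variance at most $\mu$. The function $\psi(z)=(e^z-1-z)/z^2$ is increasing and convex, with $\lambda\psi(\lambda)<1$ and $\lambda\psi(2\lambda)<3/2$. Hence $\lambda\psi(\lambda(1+\mu))\le1+\mu/2$. Since $\mu-G\le1+\mu$,

$$\mathbb Ee^{\lambda(\mu-G)}\le1+\lambda^2\mu\,\psi(\lambda(1+\mu))\le1+\lambda\mu(1+\mu/2)\le e^{\lambda\mu}.\qquad\square$$

## 5. OPTIMALITY

In this section there is a single sensor, and $F$ is a useful law with mean $\mu$ and exponent $\lambda$. The loss $L$ is that of an $F$-sensor, so $L(0,T)=\mu\,\mathbb E_F\sum_{t\le T}(1-\pi_t)$.

### 5.1 A Bound for Every System

**Theorem 4.** *(Unavoidable Damage) Let $\beta=\phi(\lambda/2)<1$. Every system satisfies, for every $T$,*

$$(1-\beta)^2\sum_{\nu=0}^Te^{-\lambda D_\nu}\le1+\frac\lambda\mu L(0,T).$$

*Proof.* Let $Q(dg)=e^{-\lambda g}F(dg)$. This is a probability law with mean $-q$, where $q=\phi'(\lambda)\in(0,1]$. The attack switches from $F$ to $Q$.

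Let $H_t$ be the history of scores and decisions through period $t$. Let $V_t=V_t(H_t)$ be the conditional expected damage in periods $t+1,\ldots,T$ when those scores are i.i.d. from $Q$. Then $0\le V_t\le T$, $V_T=0$, and

$$V_{t-1}=q\pi_t+\mathbb E_Q[V_t\mid H_{t-1}],\qquad\mathbb E_FV_\nu\le D_\nu.$$

Put $\xi_t=V_{t-1}+G_t-V_t$. Given $H_{t-1}$, the coin has the same law under $F$ and $Q$ and is independent of $G_t$. Therefore

$$\mathbb E_F\big[e^{-\lambda G_t}(1+\lambda\xi_t)\mid H_{t-1}\big]=1+\lambda\,\mathbb E_Q[\xi_t\mid H_{t-1}]=1-\lambda q(1-\pi_t).\tag{6}$$

Define

$$Y_t=e^{-\lambda V_t/2}\le1,\qquad R_0=Y_0,\qquad R_t=Y_t-Y_{t-1}e^{-\lambda G_t/2}\quad(t\ge1).$$

We have $Y_t=Y_{t-1}e^{-\lambda G_t/2}e^{\lambda\xi_t/2}$. Also $(e^{z/2}-1)^2\le e^z-1-z$ for all real $z$, since this is equivalent to $e^{z/2}\ge1+z/2$. Thus, for $t\ge1$,

$$R_t^2=Y_{t-1}^2e^{-\lambda G_t}(e^{\lambda\xi_t/2}-1)^2\le Y_t^2-Y_{t-1}^2e^{-\lambda G_t}(1+\lambda\xi_t).$$

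By (6),

$$\mathbb E_FR_t^2\le\mathbb E_FY_t^2-\mathbb E_FY_{t-1}^2+\lambda\,\mathbb E_F(1-\pi_t).$$

Sum over $t$, and use $R_0=Y_0$ and $Y_T=1$:

$$\sum_{t=0}^T\mathbb E_FR_t^2\le1+\frac\lambda\mu L(0,T).\tag{7}$$

Let $\bar Y,\bar R\in\mathbb R^{T+1}$ be the vectors of expectations under $F$. They satisfy $\bar Y_0=\bar R_0$ and $\bar Y_t=\beta\bar Y_{t-1}+\bar R_t$. The triangle inequality gives $(1-\beta)\|\bar Y\|_2\le\|\bar R\|_2$. By Jensen's inequality, $\bar R_t^2\le\mathbb E_FR_t^2$ and $\bar Y_\nu^2\ge e^{-\lambda\mathbb E_FV_\nu}\ge e^{-\lambda D_\nu}$. The claim now follows from (7). □

The attacker in this proof is weak. It changes its score law once, at a fixed time, and never observes the center.

### 5.2 The Trade-off Between Damage and Information Loss

We can now state our main result. Let $B_T=\sum_{t=1}^Te^{-\lambda b_t}$ and $\Lambda=\ln(e^2/\epsilon)$.

**Theorem 5.** *(Optimal Trade-off) Let the caps be deterministic, with $b_0=\epsilon\in(0,1/2]$ and $b_t\ge2$ for $t\ge1$, and let $F$ be useful.*

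*(a) Suppose $\theta<\lambda$. There is a constant $C$, depending only on $F$ and $\theta$, such that CDL satisfies*

$$L(0,T)\le\frac\mu I\ln\frac1\epsilon+C\ln\Lambda+CB_T\qquad\text{for all }T.$$

*Every $(\theta,b)$-safe system, even one designed for $F$, satisfies*

$$L(0,T)\ge\frac{B_T}{C}-C\quad\text{for all }T,\qquad L(0,\infty)\ge\frac\mu I\ln\frac1\epsilon-C\ln\Lambda.$$

*In particular, a $(\theta,b)$-safe system with finite loss exists if and only if $B_\infty<\infty$, and CDL is then such a system.*

*(b) If $\theta>\lambda$, every $(\theta,b)$-safe system has $\liminf_TL(0,T)/T>0$.*

*Proof.* (a) Let $\eta>0$ attain $I$. The upper bound is Theorem 3 with $\nu=0$, $\alpha=I/\mu$ and $\gamma=1/\Lambda$. The first lower bound is Theorem 4, because safety implies $D_\nu\le b_\nu$.

For the second lower bound, write $u=u(G)$. By optimality of $\eta$, $\mathbb E_F[u/(1+\eta u)]\ge0$, with equality unless $\eta=\bar\eta$. Hence

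$$p=\mathbb E_F\frac1{1+\eta u}=1-\eta\,\mathbb E_F\frac{u}{1+\eta u}\le1,$$

and $p=1$ unless $\eta=\bar\eta$. Let $\delta_{-1}$ be the point mass at $-1$. The law $Q^*=F/(1+\eta u)+(1-p)\delta_{-1}$ has $\mathbb E_{Q^*}u=(1-p)(1/\eta-1/\bar\eta)=0$. With $\gamma=1/\Lambda<1/2$, put $Q'=(1-\gamma)Q^*+\gamma\delta_{-1}$. Then

$$\mathbb E_{Q'}u=-\gamma/\bar\eta,\qquad\mathrm{KL}(F\|Q')\le I-\ln(1-\gamma)\le I+2\gamma.$$

Let $\tau$ be the period of the first acceptance. Consider the strategy that draws from $Q'$ through period $\tau$ and scores 0 afterwards. The event $\{\tau=t\}$ is independent of that period's draw, so safety and concavity give

$$-\frac\gamma{\bar\eta}\Pr\nolimits_{Q'}[\tau\le T]=\mathbb Eu(\Delta(0,T))\ge u(-\epsilon)\ge-\frac\epsilon{\bar\eta}.$$

Thus $\Pr_{Q'}[\tau<\infty]\le\epsilon/\gamma$.

Since $L(0,\infty)\ge\mu(\mathbb E_F\tau-1)$, we may assume $\mathbb E_F\tau<\infty$. Wald's change-of-measure inequality [22; 11, Lemma 1] states that a possibly randomized stopping time with finite mean under $F$ satisfies

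$$\mathbb E_F\tau\cdot\mathrm{KL}(F\|Q')\ge-\ln\Pr\nolimits_{Q'}[\tau<\infty].$$

Therefore $\mathbb E_F\tau\ge(\ln(1/\epsilon)-\ln\Lambda)/(I+2/\Lambda)$, which gives the bound.

(b) Suppose that an $F$-sensor is accepted infinitely often almost surely. Each decision is independent of the current score, so the accepted scores are i.i.d. from $F$. Follow $F$ through the $k$-th acceptance and score 0 afterwards. By bounded convergence, $\mathbb Ee^{-\theta\Delta(0,T)}\to\phi(\theta)^k$. Since $\phi(\theta)>1$, this contradicts safety for large $k$. So with positive probability only finitely many reports are accepted, and Fatou's lemma gives the claim. □

For example, take $b_t=2+a\ln t$ with $a\ge0$, fixed $\epsilon$ and $\theta<\lambda$. The optimal loss is $\Theta(T^{1-a\lambda})$ if $a\lambda<1$, is $\Theta(\ln T)$ if $a\lambda=1$, and is bounded if $a\lambda>1$.

For i.i.d. scores, the bound of [15, Theorem 3] has coefficient $2\mu/h$ on $\ln(1/\epsilon)$, where $h=\mathbb E_F\ln(1+G/2)$. At $\theta=0$ we have $I\ge h$. So whenever $B_\infty<\infty$, CDL protects against betrayal and has at most half that coefficient, with no variance condition.

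### 5.3 Caps That Tune Themselves

The best caps depend on $\lambda$, which the center can estimate. Let

$$\hat\phi_t(l)=\frac1t\sum_{r\le t}e^{-lG_r},\qquad\hat\lambda_t=\sup\{l\ge0:\hat\phi_t(l)\le1\}\in[0,\infty],$$

and set

$$b_t=2+\min\Big\{\ln^2t,\ \frac{\ln t}{\hat\lambda_t}+\sqrt{\ln t}\Big\},\tag{8}$$

with $b_t=2+\ln^2t$ if $\hat\lambda_t=0$.

**Corollary 2.** *(The Cost of Betrayal) Run CDL with $\theta=0$ and caps (8). Every strategy has $\bar\Delta(0,T)>-\epsilon$, and $\bar\Delta(\nu,T)>-2-\ln^2\nu$ for $\nu\ge1$. For every useful $F$, the loss $L(0,\infty)$ is finite and*

$$D_\nu\le(1+o(1))\frac{\ln\nu}\lambda\qquad(\nu\to\infty).$$

*Conversely, every system with finite loss on $F$ has $D_\nu>\lambda^{-1}\ln\nu$ for all $\nu$ outside a set of density zero.*

*Proof.* The first claim is Theorem 2(a). For an $F$-sensor, put $l_t=\lambda+t^{-1/4}$. By convexity, $\hat\lambda_t>l_t$ implies $\hat\phi_t(l_t)\le1$, whereas $\phi(l_t)\ge1+\phi'(\lambda)t^{-1/4}$. Hoeffding's inequality bounds the probability of this event by $e^{-\Omega(\sqrt t)}$. Off this event,

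$$e^{-\lambda b_t}\le e^{-\lambda\ln^2t}+t^{-\lambda/l_t}e^{-\lambda\sqrt{\ln t}}=O\big(t^{-1}e^{-\lambda\sqrt{\ln t}}\big).$$

So $\sum_t\mathbb Ee^{-\lambda b_t}<\infty$, and Theorem 3 gives finite loss.

Now fix $l\in(0,\lambda)$. If $\hat\lambda_\nu<l$, then $\hat\phi_\nu(l)>1>\phi(l)$, which has probability $e^{-\Omega(\nu)}$. By Theorem 2(a), $D_\nu\le\mathbb E_Fb_\nu\le l^{-1}\ln\nu+o(\ln\nu)$. Let $l\uparrow\lambda$.

For the converse, Theorem 4 gives $\sum_\nu e^{-\lambda D_\nu}<\infty$. The integers $\nu\ge1$ with $D_\nu\le\lambda^{-1}\ln\nu$ therefore have a convergent sum of reciprocals, and so have density zero. □

## 6. CONCLUSION

We extended the Limited Damage theorem from one starting time to all starting times, and from expected to realized damage, at the same query complexity. For i.i.d. honest scores with a useful law and $\theta<\lambda$, one series decides which damage bounds are compatible with finite information loss. CDL attains this limit without knowing the score law.

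Several limits remain. We have not treated the boundary case $\theta=\lambda$. The constants in Theorem 3 are not optimized, and they grow as $\lambda$ approaches $\theta$. We make no claim about information loss on arbitrary score sequences, and we have not evaluated CDL on sensor data. Finally, as in [15], we do not bound the harm that a malicious sensor does by changing the scores of others.

## REFERENCES

[1] S. Agrawal et al. On stopping times of power-one sequential tests: Tight lower and upper bounds. arXiv preprint, 2025.

[2] S. Asmussen and H. Albrecher. *Ruin Probabilities*. World Scientific, 2nd edition, 2010.

[3] R. J. Aumann and R. Serrano. An economic index of riskiness. *Journal of Political Economy*, 116(5), 2008.

[4] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1), 1991.

[5] A. Daniely and Y. Mansour. Competitive ratio versus regret minimization: Achieving the best of both worlds. In *ALT*, 2019.

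[6] T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. *JMLR*, 16, 2015.

[7] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. In *COLT*, 2007.

[8] N. R. Hansen. The maximum of a random walk reflected at a general barrier. *Annals of Applied Probability*, 16(1):15–29, 2006.

[9] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*, 2010.

[10] Y.-H. Huang and V. V. Veeravalli. Finite-horizon quickest change detection balancing latency with false alarm probability. arXiv:2511.12803, 2025.

[11] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[12] M. Kapralov and R. Panigrahy. Prediction strategies without loss. In *NIPS*, 2011.

[13] F. Orabona. Optimal priors for betting tests with bounded payoffs: An exact expected-time characterization. arXiv:2610.25821, 2026.

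[14] R. Panigrahy and P. Popat. Optimal amortized regret in every interval. arXiv:1304.7577, 2013.

[15] G. Radanovic and B. Faltings. Limiting the influence of low quality information in community sensing. In *AAMAS*, 2016.

[16] P. Resnick and R. Sami. The influence limiter: Provably manipulation-resistant recommender systems. In *RecSys*, 2007.

[17] P. Resnick and R. Sami. The information cost of manipulation-resistance in recommender systems. In *RecSys*, 2008.

[18] A. Saha and A. Ramdas. Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322, 2026.

[19] A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. In *NIPS*, 2014.

[20] J. Shin, A. Ramdas, and A. Rinaldo. E-detectors: A nonparametric framework for sequential change detection. *New England Journal of Statistics in Data Science*, 2024.

[21] A. G. Tartakovsky. Asymptotic optimality in Bayesian change-point detection problems under global false alarm probability constraint. arXiv:math/0609467, 2006.

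[22] A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2), 1945.

[23] I. Waudby-Smith, R. Sandoval, and M. I. Jordan. Universal log-optimality for general classes of e-processes and sequential hypothesis tests. arXiv preprint, 2025.

[24] Z. Zhang and A. Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545, 2026.
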